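\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Optimal Rates for Safety Sets Under Stealthy Attacks on Linear Cyber-Physical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how fast the probabilistic safety set of a linear Gaussian cyber-physical system (CPS) must grow when an attacker can corrupt all inputs and outputs during some time steps. We use the setting of Griffioen, Krogh, and Sinopoli: a steady-state Kalman filter, stabilizing linear feedback, a windowed $\chi^2$ detector, and saturation limits that bind the attacker but are neglected for the controller. The squared radius of their attack-dependent set gains a factor $\gamma_a$ per attacked step and a factor $\gamma$ per trusted step. We prove a bound of this kind, with the product maximized over its starting time, for stable and unstable plants and adaptive attackers. It covers attacks that are not stealthy by scaling with the recent residues. For $0<\gamma\le1\le\gamma_a$, it holds if and only if $\gamma^{1-d_r}\gamma_a^{d_r}>r^2$ for every eigenvalue modulus $r\ge1$ of the plant, where the index $d_r$ equals $1$ for almost every plant. This gives the optimal growth rate in the total attack time and the critical fraction of attacked steps. For a schedule fixed in advance, we also bound each linear function of the state by a second-order cone program, which is exact for sensor attacks with stealthy residue biases.
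\end{abstract}

\section{Introduction}
Power grids, water networks, vehicles, and factories are operated through feedback loops that run over computers and communication links. An intruder in such a CPS can do physical harm and can hide it by editing the measurements that the operator sees. The Maroochy sewage spill \cite{slay} and the Stuxnet worm \cite{langner} show that attacks on these loops are a practical concern.

Protecting a loop at every instant is often too costly, so many defenses protect it only part of the time. The designer must then know how far an undetected attacker can move the state in the remaining time. Griffioen, Krogh, and Sinopoli \cite{gks} posed this question for linear Gaussian systems. Their main result \cite[Theorem 8]{gks} places the state at time $k$, with probability $p$, in the sum of two ellipsoids with squared radii
\begin{equation}\label{eq:old}
\max(1,\gamma^{k-T_a}\gamma_a^{T_a})\quad\text{and}\quad 1/(1-p).
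\end{equation}
Here $T_a$ counts the attacked steps, and the rates $\gamma,\gamma_a$ come from sufficient matrix inequalities. They leave open attacks that are not stealthy, delayed detection, and the use of online measurements.

We replace their sufficient conditions by an exact one. Theorem \ref{thm:main} identifies all rates $0<\gamma\le1\le\gamma_a$ for which a corrected bound of this type holds against every adversary, when the radius may scale with the recently observed residues. Apart from its boundary, the same region is necessary even against deterministic stealthy sensor attacks. For almost every plant, any $\gamma$ and any $\gamma_a$ above the squared spectral radius of the plant are allowed. We do not optimize the constant in this theorem. Numerical margins come instead from Theorem \ref{thm:fixed}, which treats a schedule fixed in advance, includes detection delays, and bounds its own conservatism for stealthy attacks. As in \cite{gks}, the guarantees concern one time step at a time, and saturation of the controller's own commands is neglected.

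Section II reviews related results, and Section III gives the model. Section IV defines stealthiness and constructs the attacks used in our lower bounds. Section V proves the safety results, Section VI works through examples, and Section VII concludes.

\section{Previous Work}
Our question combines the limits that a detector places on an attacker with the limits that a response mechanism places on the attack times.

\subsection{Detection}
Mo and Sinopoli \cite{mo10,mo16} showed that stealthy attacks can make an unstable plant diverge, and they approximated the reachable states by ellipsoids. Ellipsoidal bounds based on matrix inequalities appear in \cite{mr,msrn}, and peak-to-peak bounds for stable plants appear in \cite{peak}. Milo\v{s}evi\'c, Sandberg, and Johansson \cite{msj} use convex programs to compute worst-case violation probabilities exactly, under a Kullback--Leibler constraint and with deterministic decision variables. Our program \eqref{eq:h} is of the same kind. What Theorem \ref{thm:fixed} adds is that one such program also controls adaptive attackers under saturation and a sliding window, with no union bound over time.

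\subsection{Response}
Software rejuvenation \cite{rks} and intermittent authentication create steps in which the loop can be trusted. Jovanov and Pajic \cite{jp} prove that regularly recurring blocks of authenticated measurements keep the error bounded under deterministic stealthy sensor attacks. Khazraei and Pajic \cite{kp} obtain bounded errors from isolated authenticated samples, for a batch estimator with bounded noise. Constraints on the average attack duration, like the one in Corollary \ref{cor:fraction}, are standard for denial of service \cite{dt}.

\subsection{Trust and Time}
The value of scattered trusted samples depends on the arithmetic of the eigenvalues. For Kalman filtering with random erasures, Park and Sahai \cite{ps} expressed the critical erasure probability through eigenvalues whose ratios are roots of unity, following work on degenerate systems in \cite{ms}. Our index $d_r$ is modeled on their fraction of samples that must be erased to hide such a group of modes. Jungers, Kundu, and Heemels \cite{jkh} use Skolem's theorem to decide observability and detectability when losses are generated by an automaton.

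These works concern missing data rather than safety under forged data. The question we settle is which rates in a safety set such as \eqref{eq:old} can be guaranteed.

\section{Problem Formulation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\rho(\cdot)$ for the spectral radius. In proofs, $M$ is a constant that may change from line to line. It never depends on the time, the adversary, or the noise realization.

\subsection{System Model}
The plant is
\begin{align}
x_k&=Ax_{k-1}+B(u_{k-1}+u^a_{k-1})+w_{k-1},\\
y_k&=Cx_k+y^a_k+v_k,
\end{align}
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^\ell$, and $y_k\in\mathbb R^m$. The noises are independent, white, zero-mean, and Gaussian, with covariances $Q$ and $R\succ0$. The pairs $(A,B)$ and $(A,Q^{1/2})$ are stabilizable, and $(A,C)$ is detectable.

Step $k$ is the transition from time $k-1$ to time $k$. A \emph{schedule} is a pair of sets $S_u\subseteq S\subseteq\{1,2,\dots\}$. An attack is \emph{supported} on it if $y^a_k=0$ for $k\notin S$ and $u^a_{k-1}=0$ for $k\notin S_u$. Steps in $S$ are \emph{attacked}. All other steps, including those with $k\le0$, are \emph{trusted}.

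An \emph{adversary} is a random schedule together with a random attack that is supported on it and obeys \eqref{eq:sat} below. Both may depend on the noise in any way, so adaptive and randomized strategies are included. The adversaries in our lower bounds are all causal.

\subsection{State Estimation}
Let $K$ be the steady-state Kalman gain, so that $\rho((I-KC)A)<1$, and let $L$ satisfy $\rho(A+BL)<1$. The residue, estimate, and command are
\begin{align*}
z_k&=y_k-C(A+BL)\hat x_{k-1},\\
\hat x_k&=(A+BL)\hat x_{k-1}+Kz_k,\qquad u_k=L\hat x_k.
\end{align*}
Put $e_k=x_k-\hat x_k$ and $\bar x_k=[x_k^T\ e_k^T]^T$.

A superscript $n$ marks the trajectory with the same noise and no attack. We take it to be in steady state. It is then stationary, zero-mean, and Gaussian, and $z^n_k$ is white with covariance $\Sigma\succ0$. The prefix $\Delta$ marks the deviation from this trajectory. Deviations vanish for $k\le0$ and satisfy
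\begin{align}
\Delta\hat x_k&=(A+BL)\Delta\hat x_{k-1}+K\Delta z_k,\label{eq:dx}\\
\Delta e_k&=A\Delta e_{k-1}+Bu^a_{k-1}-K\Delta z_k,\label{eq:de}\\
\Delta z_k&=C(A\Delta e_{k-1}+Bu^a_{k-1})+y^a_k.\label{eq:dz}
\end{align}
In particular,
\begin{equation}\label{eq:trusted}
C\Delta e_k=(I-CK)\Delta z_k\quad\text{at every trusted step.}
\end{equation}

\subsection{Detection}
The detector has window $T$, threshold $\eta$, and false alarm rate $\alpha$. It raises an alarm at time $j$ if $\sum_{i=j-T+1}^jz_i^T\Sigma^{-1}z_i>\eta$. Define
\begin{equation*}
\|z\|_k^2=\max_{1\le j\le k}\sum_{i=j-T+1}^jz_i^T\Sigma^{-1}z_i,
\end{equation*}
and define $\|\Delta z\|_k$ in the same way.

\subsection{Saturation Limits}
Let $|u|_U=(u^TUu)^{1/2}$ with $U\succ0$. An input that the adversary overwrites must satisfy
\begin{equation}\label{eq:sat}
|u_{k-1}+u^a_{k-1}|_U\le1,\qquad k\in S_u.
\end{equation}
Commands that are not overwritten are applied as computed. This is how we formalize the assumption of \cite{gks} that saturation of the controller is negligible. Taking $S_u=S$ imposes the limit at every attacked step, as is done there.

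\section{Stealthy Adversaries}
Fix $p_d\in(\alpha,1)$. An attack is called $p_d$-stealthy in \cite{gks} if the alarm probability is at most $p_d$ at each time. By \cite[Theorem 1]{gks}, a deterministic attack has this property through time $k$ exactly when $\|\Delta z\|_k^2\le\bar\lambda$. Here $\bar\lambda>0$ is the noncentrality at which a $\chi^2$ variable with $mT$ degrees of freedom exceeds $\eta$ with probability $p_d$.

A randomized adversary could meet the probability constraint by acting without restraint with probability $p_d-\alpha$ and staying idle otherwise. We therefore describe stealthiness by events.

\begin{definition}
Let $\Omega^\Delta_k=\{\|\Delta z\|^2_k\le\bar\lambda\}$, $\Omega^z_k=\{\|z\|^2_k\le\eta\}$, and $\Omega_k=\Omega^\Delta_k\cup\Omega^z_k$.
\end{definition}

The event $\Omega^\Delta_k$ says that the realized bias is stealthy, and it is certain for a deterministic $p_d$-stealthy attack. The event $\Omega^z_k$ says that no alarm has occurred.

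\subsection{Visibility of Unstable Modes}
Let $\mathcal R$ be the set of moduli $r\ge1$ of eigenvalues of $A$. For $r\in\mathcal R$, let $V_r$ be the real spectral subspace of the eigenvalues of modulus $r$, with spectral projection $\Pi_r$. Let $V=\bigoplus_{r\in\mathcal R}V_r$, and let $\Pi_0=I-\sum_{r\in\mathcal R}\Pi_r$ be the projection onto the stable subspace. Let $q\ge1$ be the least integer such that $(\lambda/\lambda')^q=1$ whenever $\lambda,\lambda'$ are eigenvalues of $A|_V$ whose ratio is a root of unity.

\begin{definition}
For $\nu\in V$, let $\Lambda(\nu)$ be the set of $j\in\{0,\dots,q-1\}$ such that $CA^{j+qi}\nu\ne0$ for some $i\ge0$. The \emph{visibility} of $r\in\mathcal R$ is
\begin{equation}
d_r=\frac1q\min_{\nu\in V_r\setminus\{0\}}|\Lambda(\nu)|.
\end{equation}
\end{definition}

Thus some motion in $V_r$ appears in the output during at most a fraction $d_r$ of the steps. By the Cayley--Hamilton theorem only $i<n$ matters, so finitely many rank tests determine $d_r$. Lemma \ref{lem:d} collects the facts we need.

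\begin{lemma}\label{lem:d}
(a) If $X$ is an invertible real matrix, $h\ge1$ is an integer, and $\lambda\mapsto\lambda^h$ is injective on the spectrum of $X$, then $X$ is a real polynomial in $X^h$.

(b) We have $1/\dim V_r\le d_r\le1$. If no ratio of distinct eigenvalues of modulus $r$ is a root of unity, then $d_r=1$.

(c) There is $\nu\in V_r$ with $|\Lambda(\nu)|=qd_r$ such that $r^{-k}|A^k\nu|$, $k\ge0$, lies between two positive constants.
\end{lemma}
\begin{proof}
(a) Near each eigenvalue $\lambda^h$ of $X^h$, take the branch of the $h$th root that returns $\lambda$. This analytic function maps $X^h$ to $X$. By Hermite interpolation it agrees on $X^h$ with a polynomial, and we may take real parts of the coefficients.

(b) Let $\nu\in V_r\setminus\{0\}$. Since $A$ is invertible on $V_r$, detectability shows that no vector $A^j\nu$ is unobservable. By Cayley--Hamilton, $CA^i\nu$ therefore cannot vanish for $\dim V_r$ consecutive values of $i$, which gives the lower bound. Under the hypothesis on ratios, $A|_{V_r}$ is a polynomial in $A^q|_{V_r}$ by (a). Then $j\notin\Lambda(\nu)$ would make $A^j\nu$ unobservable, so $d_r=1$.

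(c) Let $\nu'$ attain the minimum. The set $\{\nu\in V_r:\Lambda(\nu)\subseteq\Lambda(\nu')\}$ is a nonzero $A^q$-invariant subspace. It contains an invariant line or plane on which $r^{-q}A^q$ is similar to an orthogonal map. Any nonzero $\nu$ in this line or plane has both properties.
\end{proof}

For almost every $A$, all powers of $A$ have simple eigenvalues, and then every $d_r$ equals $1$.

\subsection{A Family of Stealthy Attacks}
Lemma \ref{lem:attack} shows that subtracting the output of a simulated trajectory from the measurements makes the estimation error follow that trajectory. The idea goes back to \cite{mo10,je}.

\begin{lemma}\label{lem:attack}
Let $\xi_0=0$ and $\xi_j=A\xi_{j-1}+f_j$ with deterministic $f_j$. Consider the attack $u^a=0$, $y^a_j=-C\xi_j$, with $S=\{j:C\xi_j\ne0\}$ and $S_u=\emptyset$.

(a) There are $\varepsilon_0,M>0$ such that, if $\sup_j|f_j|\le\varepsilon_0$, then the attack is $p_d$-stealthy for all time and $|\Delta e_j-\xi_j|\le M$.

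(b) If $f_j=0$ for all large $j$, then $\Delta z_j\to0$ and $\Delta e_j-\xi_j\to0$.
\end{lemma}
\begin{proof}
Let $\chi_j=\Delta e_j-\xi_j$. By \eqref{eq:de} and \eqref{eq:dz},
\begin{align*}
\Delta z_j&=C(A\chi_{j-1}-f_j),\\
\chi_j&=(I-KC)(A\chi_{j-1}-f_j).
\end{align*}
Both claims follow because $\rho((I-KC)A)<1$ and $\bar\lambda>0$.
\end{proof}

With $\nu$ from Lemma \ref{lem:d}(c), we use two choices for $j\ge1$:
\begin{align}
\xi_j&=\varepsilon(r^{-1}+\dots+r^{-j})A^j\nu,\label{eq:slow}\\
\xi_j&=aA^j\nu.\label{eq:abrupt}
\end{align}
The first has $f_j=\varepsilon r^{-j}A^j\nu$, and we fix $\varepsilon>0$ small enough for part (a) to apply. Its size $|\xi_j|$ is of order $r^j$ if $r>1$ and of order $j$ if $r=1$. The second has $f_j=0$ for $j\ge2$, so part (b) applies for every $a>0$. Both attack only steps congruent modulo $q$ to an element of $\Lambda(\nu)$. Hence
\begin{equation}\label{eq:count}
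|S\cap\{k-\tau+1,\dots,k\}|\le d_r\tau+q\quad\text{for all }k,\tau.
\end{equation}

\section{Safety}
Fix rates $0<\gamma\le1\le\gamma_a$. Let $T_a(k,\tau)$ be the number of attacked steps among $k-\tau+1,\dots,k$, and set
\begin{equation}\label{eq:Gamma}
\Gamma_k=\max_{0\le\tau\le k}\gamma^{\tau-T_a(k,\tau)}\gamma_a^{T_a(k,\tau)}.
\end{equation}
The terms $\tau=0$ and $\tau=k$ are the two terms of the maximum in \eqref{eq:old}. Since $\gamma\le1$, allowing $\tau>k$ would not change $\Gamma_k$. The condition that we will show to be exact is
\begin{equation}\label{eq:cond}
\gamma^{1-d_r}\gamma_a^{d_r}>r^2\qquad\text{for all }r\in\mathcal R.
\end{equation}

For a forgetting factor $\mu\in(0,1)$ and a sequence $s$, write $[s]_k=\max_{1\le j\le k}\mu^{k-j}|s_j|$. We measure the recent residues and the recent noise by
\begin{align*}
\zeta_k&=\min([z]_k,[\Delta z]_k),\\
Y_k&=\max_{1\le j\le k}\mu^{k-j}\left(|z^n_j|+|u^n_{j-1}|+|\bar x^n_j|\right).
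\end{align*}
We first bound the state on each sample path and then account for the distribution of the noise.

\subsection{Bounded Uncertainties}
Lemma \ref{lem:zeros} shows that a motion with a component in $V_r$ cannot hide during much more than a fraction $1-d_r$ of a long interval. It is a weak but uniform form of the Skolem--Mahler--Lech theorem. The proof uses a dimension induction of the kind found in \cite{bgt}.

\begin{lemma}\label{lem:zeros}
Let $\nu\in V$ with $\Pi_r\nu\ne0$, and let $N=qN'$ for an integer $N'\ge1$. The number of $i\in\{0,\dots,N-1\}$ with $CA^i\nu=0$ is at most $\big(1-d_r+3(N')^{-2^{-n}}\big)N$.
\end{lemma}
\begin{proof}
Let $G=A^q|_V$. By the choice of $q$ and Lemma \ref{lem:d}(a), $G$ is a polynomial in $G^h$ for every $h\ge1$.

We claim that if a subspace $W\subseteq V$ has dimension at most $s$ and does not contain the whole orbit $\{G^i\nu\}_{i\ge0}$, then
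\begin{equation*}
Z:=|\{0\le i<N':G^i\nu\in W\}|\le3(N')^{1-2^{-s}}.
\end{equation*}
If $W$ is $G$-invariant, then $GW=W$. One orbit point in $W$ would put the whole orbit in $W$, so $Z=0$. This covers $s=0$.

Otherwise $W$ is not invariant under any $G^h$, so $W\cap G^{-h}W$ has dimension at most $s-1$. By induction, for each $h\ge1$ there are at most $3(N')^{1-2^{1-s}}$ indices $i<N'$ with both $G^i\nu$ and $G^{i+h}\nu$ in $W$. Summing over $h<N'$ gives $Z(Z-1)/2\le3(N')^{2-2^{1-s}}$. Since $Z\le N'$, we get $Z^2\le9(N')^{2-2^{1-s}}$, which proves the claim.

Apply the claim to $W=V\cap\ker CA^j$. Each residue class $j\in\Lambda(\nu)$ then contributes at most $3(N')^{1-2^{-n}}$ zeros. On $V$, the projection $\Pi_r$ is a spectral projection of $G$ and hence a polynomial in $G$. Therefore $\Lambda(\Pi_r\nu)\subseteq\Lambda(\nu)$, and $|\Lambda(\nu)|\ge qd_r$. The other classes number at most $q(1-d_r)$ and contribute $N'$ zeros each.
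\end{proof}

Lemma \ref{lem:block} turns this count into a limit on how long the error can accumulate. Define
\begin{equation*}
\beta_j=|\Delta z_j|+|u^a_{j-1}|+|\Pi_0\Delta e_j|,
\end{equation*}
which is zero for $j\le0$.

\begin{lemma}\label{lem:block}
Let $r\in\mathcal R$ and $0<\delta<d_r$. There are $N$ and $M$ such that, for every attack and every $k$, some $\tau\ge0$ satisfies $T_a(k,\tau)\ge(d_r-\delta)\tau$ and
\begin{equation}\label{eq:block}
|\Pi_r\Delta e_k|\le M\sum_{i=0}^{\tau+N-1}\|A^i\Pi_r\|\,\beta_{k-i}.
\end{equation}
\end{lemma}
\begin{proof}
Choose $N=qN'$ with $3(N')^{-2^{-n}}<\delta$. Let $J\subseteq\{0,\dots,N-1\}$ have at least $(1-d_r+\delta)N$ elements. By Lemma \ref{lem:zeros}, the kernel of the map $\nu\mapsto(CA^i\nu)_{i\in J}$ on $V$ lies in $\ker\Pi_r$. There are finitely many such $J$, so a single constant gives
\begin{equation}\label{eq:obs}
|\Pi_r\nu|\le M\sum_{i\in J}|CA^i\nu|\qquad\text{for all }\nu\in V.
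\end{equation}

Going backward from $k$, cut time into blocks of $N$ steps. Stop at the first block with at most $(d_r-\delta)N$ attacked steps. It exists because the steps $j\le0$ are trusted. Let it be $\{j_0,\dots,j_0+N-1\}$, and put $\tau=k-j_0-N+1$. The blocks passed on the way give $T_a(k,\tau)\ge(d_r-\delta)\tau$.

Let $\tilde e_j=(I-\Pi_0)\Delta e_j\in V$ and $g_j=\tilde e_j-A\tilde e_{j-1}$. By \eqref{eq:de}, $|g_j|\le M\beta_j$. By \eqref{eq:trusted}, $|C\tilde e_j|\le M\beta_j$ at trusted steps. Moreover,
\begin{equation*}
CA^i\tilde e_{j_0}=C\tilde e_{j_0+i}-\sum_{l=1}^iCA^{i-l}g_{j_0+l}.
\end{equation*}
Using \eqref{eq:obs} with $J=\{0\le i<N:j_0+i\notin S\}$, we obtain
\begin{equation*}
|\Pi_r\tilde e_{j_0}|\le M\sum_{j=j_0}^{j_0+N-1}\beta_j.
\end{equation*}
Finally,
\begin{equation*}
\Pi_r\Delta e_k=A^{k-j_0}\Pi_r\tilde e_{j_0}+\sum_{j=j_0+1}^kA^{k-j}\Pi_rg_j,
\end{equation*}
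and $\|A^{k-j_0}\Pi_r\|\le M\|A^{k-j}\Pi_r\|$ for every $j$ in the block. This proves \eqref{eq:block}.
\end{proof}

Theorem \ref{thm:path} combines these estimates over all modes.

\begin{theorem}\label{thm:path}
If \eqref{eq:cond} holds, there are $\mu\in(0,1)$ and $M$ such that, for every adversary, every sample path, and every $k\ge1$,
\begin{equation}
|\bar x_k|\le M\,\Gamma_k^{1/2}\,(1+\zeta_k+Y_k).
\end{equation}
\end{theorem}
\begin{proof}
The inequalities \eqref{eq:cond} are strict. We can therefore choose a small $\delta>0$, numbers $\bar r>r$, and $\mu<1$ larger than $\rho(A+BL)$ and $\rho(A\Pi_0)$, such that
\begin{equation}\label{eq:slack}
\gamma^{1-d_r+\delta}\gamma_a^{d_r-\delta}\ge(\bar r/\mu)^2\qquad\text{for all }r\in\mathcal R.
\end{equation}

If $s_0=0$ and $s_j=Xs_{j-1}+s'_j$ with $\rho(X)<\mu$, then
\begin{equation*}
[s]_k\le\Big(\sum_{i\ge0}\mu^{-i}\|X^i\|\Big)[s']_k.
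\end{equation*}
Applied to \eqref{eq:dx}, this gives $[\Delta\hat x]_k\le M[\Delta z]_k$. By \eqref{eq:sat}, and because $u^a_{j-1}=0$ for $j\notin S_u$,
\begin{equation}\label{eq:ua}
|u^a_{j-1}|\le M(1+|u^n_{j-1}|+|\Delta\hat x_{j-1}|).
\end{equation}
The same filter estimate now applies to the stable part of \eqref{eq:de}. Since $[\Delta z]_k\le\zeta_k+Y_k$, we conclude that
\begin{equation}\label{eq:beta}
[\beta]_k+[\Delta\hat x]_k\le M(1+\zeta_k+Y_k).
\end{equation}

For $r\in\mathcal R$, take $\tau$ from Lemma \ref{lem:block}. Using $\|A^i\Pi_r\|\le M\bar r^{\,i}$, $\beta_{k-i}\le\mu^{-i}[\beta]_k$, and $\bar r/\mu>1$, we get
\begin{equation*}
|\Pi_r\Delta e_k|\le M(\bar r/\mu)^\tau[\beta]_k.
\end{equation*}
Because $\gamma\le\gamma_a$ and $T_a(k,\tau)\ge(d_r-\delta)\tau$, inequality \eqref{eq:slack} gives $(\bar r/\mu)^{2\tau}\le\Gamma_k$. The remaining parts of $\bar x_k$ are $\Pi_0\Delta e_k$, $\Delta\hat x_k$, and $\bar x^n_k$. They are bounded through \eqref{eq:beta} and $Y_k$, and $\Gamma_k\ge1$.
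\end{proof}

The bound holds on every path, so it is unaffected when the adversary picks its attack times after seeing the noise.

\subsection{Stochastic Uncertainties}
Lemma \ref{lem:noise} controls the noise term uniformly in $k$.

\begin{lemma}\label{lem:noise}
For each $\mu\in(0,1)$ there is $M$ such that $\Pr\big(Y_k^2\le M\log\frac e{1-p}\big)\ge p$ for all $k\ge1$ and $p\in(0,1)$.
\end{lemma}
\begin{proof}
The variable $X_j=|z^n_j|+|u^n_{j-1}|+|\bar x^n_j|$ is a sum of norms of stationary Gaussian vectors, so $\mathbb E\,e^{\kappa X_j^2}\le2$ for some $\kappa>0$. For $\kappa s^2\ge1$, Markov's inequality and $\mu^{-2i}\ge1+i(\mu^{-2}-1)$ give
\begin{equation*}
\Pr(Y_k>s)\le\sum_{i\ge0}2e^{-\kappa s^2\mu^{-2i}}\le Me^{-\kappa s^2}.
\end{equation*}
Take $s^2$ to be a large constant multiple of $\log\frac e{1-p}$.
\end{proof}

When the schedule is fixed in advance, the noise can be handled with explicit constants. Fix $c\in\mathbb R^{2n}$, a time $k\ge1$ at which $c^T\bar x_k$ is to be bounded, and a time $k'\ge1$ through which the residues are considered. Fix sets $S_u\subseteq S\subseteq\{1,\dots,\max(k,k')\}$. Over deterministic attacks supported on this schedule, define
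\begin{equation}\label{eq:h}
\begin{split}
h(a,b)=\sup\ &c^T\Delta\bar x_k\\
\text{s.t. }&\text{\eqref{eq:dx}--\eqref{eq:dz}},\quad\|\Delta z\|_{k'}\le a,\\
&|L\Delta\hat x_{j-1}+u^a_{j-1}|_U\le b\ \ \forall j\in S_u.
\end{split}
\end{equation}
This is a second-order cone program. Its value is nondecreasing in $a,b\ge0$ and positively homogeneous in $(a,b)$. It is finite if $k'\ge k$, since the constraints then bound $\Delta z$, $\Delta\hat x$, and $u^a$ in turn. It is also finite if $k'<k$, the steps $k'+1,\dots,k$ lie in $S_u$, and $c$ involves only $x_k$. That case describes an attacker who keeps control during a delay in detection or response.

Let $\Phi$ be the standard normal distribution function. For $p\in(1/2,1)$, put
\begin{gather*}
t=\Phi^{-1}(p),\qquad s_c^2=\operatorname{Var}(c^T\bar x^n_k),\\
s_u^2=\|U^{1/2}\operatorname{Cov}(u^n_k)U^{1/2}\|,\\
H(a)=h(a,1+ts_u)+ts_c.
\end{gather*}
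Theorem \ref{thm:fixed} gives three guarantees in terms of $H$, followed by a converse. Its proof uses the half-space bound familiar from structural reliability \cite{hl}. The linear predictor in \eqref{eq:f3} is built as in Donoho's work on optimal recovery \cite{donoho}.

\begin{theorem}\label{thm:fixed}
Suppose that $h(1,1)<\infty$. There is a linear function $\psi$ of $z=(z_{2-T},\dots,z_{k'})$ such that every adversary with the schedule $(S,S_u)$ satisfies
\begin{align}
\Pr\big(\Omega^\Delta_{k'},\ c^T\bar x_k>H(\bar\lambda^{1/2})\big)&\le1-p,\label{eq:f1}\\
\Pr\big(\Omega^z_{k'},\ c^T\bar x_k>H(\eta^{1/2}+t)\big)&\le1-p,\label{eq:f2}\\
\Pr\big(c^T\bar x_k>\psi(z)+H(t)\big)&\le1-p.\label{eq:f3}
\end{align}
Conversely, for $\theta\in[0,1)$ let $\underline H=h(\bar\lambda^{1/2},1-\theta)+ts_c$, and let $\pi_\theta$ be the probability that $|u^n_{j-1}|_U>\theta$ for some $j\in S_u$. Some causal adversary with this schedule achieves
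\begin{equation}\label{eq:f4}
\Pr\big(\Omega^\Delta_{k'},\ c^T\bar x_k\ge\underline H\big)\ge1-p-\pi_\theta.
\end{equation}
If $S_u=\emptyset$, then \eqref{eq:f1} fails for every smaller threshold.
\end{theorem}
\begin{proof}
Only finitely many nominal variables are involved, so we can write them as linear functions of a standard Gaussian vector $\omega$. Call an attack admissible for $\omega$ if it is supported on the schedule and satisfies \eqref{eq:sat}. All signals are linear in the pair formed by $\omega$ and the attack. The admissible pairs therefore form a convex set that is symmetric about the origin.

Suppose that $|\omega|\le t$. The stacked vectors $\Sigma^{-1/2}z^n_j$ have identity covariance, so $\|z^n\|_{k'}\le t$. Likewise $|u^n_j|_U\le ts_u$ and $c^T\bar x^n_k\le ts_c$. Every admissible attack then satisfies the input constraint of \eqref{eq:h} with $b=1+ts_u$, and hence
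\begin{equation}\label{eq:key}
c^T\bar x_k\le H(\|\Delta z\|_{k'})\le H(\|z\|_{k'}+t).
\end{equation}

Let $\phi(z)$ be the supremum of $c^T\bar x_k$ over admissible pairs that have $|\omega|\le t$ and produce the residues $z$. This function is concave on a symmetric convex domain. By \eqref{eq:key}, it is finite and $\phi(0)\le H(t)$. The origin lies in the relative interior of the domain, so $\phi$ has a supergradient there. This gives a linear $\psi$ with $\phi(z)\le H(t)+\psi(z)$.

Take any of the three events in \eqref{eq:f1}--\eqref{eq:f3}, and let $\mathcal C$ be the set of $\omega$ for which some admissible attack produces it. The set $\mathcal C$ is a projection of a convex set, so it is convex. By the two preceding paragraphs, it misses the ball $|\omega|\le t$. Separation gives a unit vector $\omega_0$ with $\omega_0^T\omega\ge t$ on $\mathcal C$. Whatever the adversary does, the event thus has probability at most $1-\Phi(t)=1-p$.

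For the converse, note that the feasible set of \eqref{eq:h} is the preimage of a compact set under a linear map. A finite value forces the objective to vanish on the kernel of that map, so the supremum is attained. Let the adversary play a maximizer for $h(\bar\lambda^{1/2},1-\theta)$, applying the input $0$ instead whenever the plan would violate \eqref{eq:sat}. Outside an event of probability $\pi_\theta$, the triangle inequality shows step by step that the plan is followed. Then $\Omega^\Delta_{k'}$ holds and
\begin{equation*}
c^T\bar x_k=h(\bar\lambda^{1/2},1-\theta)+c^T\bar x^n_k,
\end{equation*}
which proves \eqref{eq:f4}. If $S_u=\emptyset$, this identity always holds and $h$ does not depend on $b$. Any threshold below $H(\bar\lambda^{1/2})$ is then exceeded with probability greater than $1-p$.
\end{proof}

By homogeneity, the thresholds in \eqref{eq:f1} and \eqref{eq:f2} exceed the attainable level $\underline H$ by at most the respective factors
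\begin{equation}\label{eq:factor}
\kappa_u=\frac{1+ts_u}{1-\theta}\quad\text{and}\quad\max\Big(\kappa_u,\frac{\eta^{1/2}+t}{\bar\lambda^{1/2}}\Big).
\end{equation}
Also, $\pi_\theta\le|S_u|\Pr(s_u^2\chi^2_\ell>\theta^2)$. For a given schedule, taking $\theta=\sqrt{s_u}$ makes $\kappa_u\to1$ and $\pi_\theta\to0$ as $s_u\to0$. So \eqref{eq:f1} is nearly exact when the controller uses little of the actuator range. Inequality \eqref{eq:f3} is an online bound that needs no stealthiness. A polytope of safe states is handled by adding the probabilities for its faces.

\subsection{Safety Set}
We return to arbitrary schedules. Theorem \ref{thm:main}, our main result, characterizes the achievable rates.

\begin{theorem}\label{thm:main}
Let $0<\gamma\le1\le\gamma_a$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\gamma^{1-d_r}\gamma_a^{d_r}>r^2$ for all $r\in\mathcal R$.
\item[(ii)] There are $\mu\in(0,1)$ and $M$ such that, for every adversary, every $k\ge1$, and every $p\in(0,1)$,
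\begin{equation}\label{eq:main}
\Pr\Big(|\bar x_k|^2\le M\,\Gamma_k\big(\zeta_k^2+\log\tfrac e{1-p}\big)\Big)\ge p.
\end{equation}
\end{enumerate}
Moreover, if $\gamma^{1-d_r}\gamma_a^{d_r}<r^2$ for some $r\in\mathcal R$, then a deterministic $p_d$-stealthy attack on the sensors alone makes $|\bar x_k|^2/\Gamma_k\to\infty$ in probability.
\end{theorem}
\begin{proof}
Theorem \ref{thm:path} and Lemma \ref{lem:noise} show that (i) implies (ii).

Suppose that $\bar\gamma:=\gamma^{1-d_r}\gamma_a^{d_r}\le r^2$ for some $r\in\mathcal R$. By \eqref{eq:count}, the attacks \eqref{eq:slow} and \eqref{eq:abrupt} both have
\begin{equation}\label{eq:Gup}
\Gamma_k\le(\gamma_a/\gamma)^q\max(1,\bar\gamma)^k\le(\gamma_a/\gamma)^qr^{2k}.
\end{equation}

Assume (ii) and use the attack \eqref{eq:abrupt}. By Lemma \ref{lem:attack}(b), $\zeta_k\le[\Delta z]_k\to0$ and $\Delta e_k-aA^k\nu\to0$. Choose $M_0$ with $\Pr(|e^n_k|\le M_0)\ge3/4$. This event meets the event in \eqref{eq:main} for $p=1/2$. For all large $k$, it follows that
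\begin{equation*}
a|A^k\nu|\le M_1r^k+M_0+1,
\end{equation*}
where $M_1$ does not depend on $a$. Since $r^{-k}|A^k\nu|$ is bounded below and $r\ge1$, this is false for large $a$. Hence (ii) implies (i).

Now let $\bar\gamma<r^2$ and use the stealthy attack \eqref{eq:slow}. If $r>1$, then $|\Delta e_k|$ is of order $r^k$, while $\Gamma_k=o(r^{2k})$ by \eqref{eq:Gup}. If $r=1$, then $|\Delta e_k|$ is of order $k$, while $\Gamma_k$ is bounded. The last claim follows because $e^n_k$ is stationary.
\end{proof}

On $\Omega_k$ we have $\zeta_k^2\le\|\Sigma\|\max(\bar\lambda,\eta)$, so \eqref{eq:main} gives an offline safety set for stealthy attacks. For other attacks, the operator can use $\zeta_k\le[z]_k$, which is observed. The operator may also compute $\Gamma_k$ from the steps that the response mechanism left exposed, since enlarging $S$ cannot decrease $\Gamma_k$.

The additive form \eqref{eq:old} can be recovered as well. For small $\epsilon>0$, the rates $(\gamma^{1-\epsilon},\gamma_a^{1-\epsilon})$ still satisfy (i), and $\Gamma_k^{1-\epsilon}s\le\Gamma_k+s^{1/\epsilon}$ for $s\ge0$. Outside an event of probability at most $1-p$, the event $\Omega_k$ therefore implies $|\bar x_k|^2\le M(\Gamma_k+1/(1-p))$.

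\begin{remark}
Theorem \ref{thm:main} also departs from \cite[Theorem 8]{gks}, in the arXiv version cited, in three ways.

First, the dynamics (15) there omit $\Delta z_k$ at trusted steps and so lose the constraint \eqref{eq:trusted}. The Lyapunov inequality that results forces $\gamma\ge\rho(A)^2$, which leaves no shrinking set when $\rho(A)\ge1$.

Second, in the notation of that paper, the quadratic form of its inequality (33) equals $-\xi^T\bar L^T\mathcal B^T\mathcal P_1\mathcal B\bar L\xi$ at the point $(0,\xi,0,-\bar L\xi)$. As printed, that hypothesis can hold only if $BL=0$.

Third, the intermediate values of $\tau$ in \eqref{eq:Gamma} cannot be dropped when $\gamma<1$ and $\rho(A)\ge1$. An adversary can postpone the attack \eqref{eq:slow} and reach any given deviation while $\gamma^{k-T_a}\gamma_a^{T_a}\le1$.
\end{remark}

Corollary \ref{cor:growth} gives the best bound that depends only on the total attack time. Fix $p\in(0,1)$. Let $D(T_a)$ be the infimum of all $D\ge0$ such that $\Pr(\Omega_k,\,|\bar x_k|>D)\le1-p$ for every $k$ and every adversary that attacks at most $T_a$ of the steps $1,\dots,k$.

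\begin{corollary}\label{cor:growth}
As $T_a\to\infty$, the following hold.
\begin{itemize}
\item If $\rho(A)<1$, then $D(T_a)$ is bounded.
\item If $\rho(A)=1$, then $D(T_a)=\Theta(T_a^\iota)$, where $\iota$ is the largest size of a Jordan block with eigenvalue on the unit circle.
\item If $\rho(A)>1$, then $D(T_a)^{2/T_a}\to\gamma_a^*:=\max_{r\in\mathcal R}r^{2/d_r}$.
\end{itemize}
\end{corollary}
\begin{proof}
If $\rho(A)<1$, apply Theorem \ref{thm:main} with $\gamma=\gamma_a=1$. In the other two cases we use a simple lower bound: since $\bar x^n_k$ is stationary, any deterministic stealthy attack within the budget gives $D(T_a)\ge|\Delta e_k|-M$.

Let $\rho(A)>1$. Theorem \ref{thm:main} with $\gamma=1$ and any $\gamma_a>\gamma_a^*$ gives $D(T_a)^2\le M\gamma_a^{T_a}$. For the lower bound, use \eqref{eq:slow} for a maximizing $r$, with $k=\lfloor(T_a-q)/d_r\rfloor$. The budget holds by \eqref{eq:count}, and $|\Delta e_k|$ is of order $r^{T_a/d_r}$.

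Let $\rho(A)=1$. On $\Omega_k$ we have $|\Delta z_j|\le M(1+|z^n_j|)$ for $j\le k$. By \eqref{eq:dx}, \eqref{eq:ua}, and the stable part of \eqref{eq:de}, there is $\mu<1$ such that, on $\Omega_k$,
\begin{equation*}
\beta_j+|\Delta\hat x_j|\le M\sum_{i=1}^j\mu^{j-i}(1+|z^n_i|+|u^n_{i-1}|).
\end{equation*}
The right side has bounded mean. Lemma \ref{lem:block} with $\delta=d_1/2$ gives $\tau\le2T_a/d_1$, and $\|A^i\Pi_1\|\le M(1+i)^{\iota-1}$. Hence $\mathbb E[\mathbf 1_{\Omega_k}|\bar x_k|]\le M(1+T_a)^\iota$, and Markov's inequality gives the upper bound.

For the lower bound, $\sum_{i<T_a}\|A^i\|$ is of order $T_a^\iota$. The same is then true of $\max_{l,l'}\sum_{i<T_a}|(A^i)_{ll'}|$. Take a maximizing entry and $k=T_a$. In Lemma \ref{lem:attack}(a), let $f_{k-i}$ be $\varepsilon_0\operatorname{sign}((A^i)_{ll'})$ times the $l'$th coordinate vector for $0\le i<k$, and let $f_j=0$ for $j>k$. Then $|\xi_k|$, and hence $|\Delta e_k|$, is of order $T_a^\iota$.
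\end{proof}

Corollary \ref{cor:fraction} identifies the fraction of time that a response mechanism may leave exposed.

\begin{corollary}\label{cor:fraction}
Let $\rho(A)\ge1$ and $d^*=\min_{r\in\mathcal R}d_r$. Consider the adversaries with $T_a(k,\tau)\le\sigma\tau+\tau_0$ for all $k$ and $\tau$, where $\sigma,\tau_0\ge0$. If $\sigma<d^*$, they all satisfy \eqref{eq:main} with $\Gamma_k$ replaced by a constant. If $\sigma\ge d^*$ and $\tau_0\ge q$, one of them is $p_d$-stealthy and makes $|\bar x_k|\to\infty$ in probability.
\end{corollary}
\begin{proof}
For $\sigma<d^*$, take $\gamma=e^{-s\sigma}$ and $\gamma_a=e^{s(1-\sigma)}$ with $s>0$. Then $\Gamma_k\le e^{s\tau_0}$, while $\gamma^{1-d_r}\gamma_a^{d_r}=e^{s(d_r-\sigma)}$ exceeds $r^2$ for large $s$. For $\sigma\ge d^*$, use \eqref{eq:slow} and \eqref{eq:count} with a minimizing $r$.
\end{proof}

By Lemma \ref{lem:d}(b), every fraction below $1/n$ keeps the safety set bounded. For almost every plant, so does every fraction below $1$. Whether the bounded set fits inside given constraints can be checked, for a fixed schedule, with Theorem \ref{thm:fixed}.

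\section{Example}
We first evaluate \eqref{eq:h} for a single tank with $0<A<1$, $B=C=1$, $Q>0$, and $L=-A$. Let the sensor be attacked during the last $NT+1$ steps, with $S_u=\emptyset$, $k'=k$, and $c^T\bar x_k=x_k$. Then $\Delta\hat x_j=K\Delta z_j$ and $\Delta x_k=-K\sum_{i=1}^{NT}A^i\Delta z_{k-i}$, so
\begin{equation*}
h(a,b)=aK\sqrt\Sigma\,\Big(\sum_{i=1}^TA^{2i}\Big)^{1/2}\frac{1-A^{NT}}{1-A^T}.
\end{equation*}
The upper bound is the Cauchy--Schwarz inequality on $N$ disjoint windows. It is attained by repeating one window's maximizer periodically, which respects every sliding window. Constraining each bias separately, as in \cite[Theorem 2]{gks}, enlarges this value by a factor that tends to $\sqrt T$ as $A\to1$. At $p=0.99$, the exact threshold in \eqref{eq:f1} adds about $2.33\,s_c$ for the noise.

Next, take the detector of the quadruple tank study in \cite{gks}, where $mT=20$, $\alpha=0.01$, and $p=p_d=0.99$. Then $\eta\approx37.57$. At noncentrality $6.4^2$, the probability of no alarm is at least
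\begin{equation*}
\Pr(\chi^2_{19}\le18.34)\Pr(|\mathcal N(6.4,1)|\le4.38)>0.01,
\end{equation*}
so $\bar\lambda^{1/2}\ge6.4$. The ratio $(\eta^{1/2}+t)/\bar\lambda^{1/2}$ in \eqref{eq:factor} is therefore below $1.33$. Enlarging the threshold in \eqref{eq:f1} by $33\%$ thus covers all adaptive attacks that raise no alarm, for any plant and fixed schedule.

Finally, consider the unstable oscillator
\begin{equation*}
A=r\begin{bmatrix}\cos\vartheta&-\sin\vartheta\\ \sin\vartheta&\cos\vartheta\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},
\end{equation*}
with $B=Q=I$, $r>1$, and $0<\vartheta<\pi$. Its free outputs are multiples of $r^k\cos(k\vartheta+\vartheta_0)$. If $\vartheta/\pi$ is irrational, then $d_r=1$ and $\gamma_a^*=r^2$. If $\vartheta/\pi$ has reduced denominator $q$, a nonzero output vanishes on at most one residue class modulo $q$, and on exactly one for a suitable phase. Then $d_r=1-1/q$ and $\gamma_a^*=r^{2q/(q-1)}$. At $\vartheta=\pi/2$ the optimal rate is $r^4$, and an attacker who controls only every second measurement can make the state diverge.

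\section{Conclusion}
For linear Gaussian loops with a steady-state Kalman filter, we have found exactly which rates $0<\gamma\le1\le\gamma_a$ give the safety bound \eqref{eq:main} against all adversaries. The answer depends only on $(A,C)$. The controller, the detector, and the actuator limits affect the size of the safety set but not these rates. For a fixed schedule, a cone program accounts for that size, with conservatism bounded by \eqref{eq:f4} and \eqref{eq:factor}. We have not decided the boundary of the rate region when only stealthy attacks are considered. Sharp constants for adaptively chosen schedules, and saturation of the controller's own commands, also remain open.

\end{document}
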